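# On the Trade-off Between Trees and Boxes in Gini Forest Bounds for Monotone Preimages

Claude

*Autonomous unpublished manuscript*

## Abstract

`RF-ProVe` approximates the preimage of a neural network by the pure leaves of a random forest, aiming to return fewer boxes than a single tree. We determine the worst case of this approach on monotone preimages of constant volume in $[0,1]^N$ that are nearly filled by a constant number of boxes. We construct such a preimage on which $T$ trees with Gini-optimal thresholds need $\exp(\Omega(N/\ln(2T)+\sqrt N))$ leaves to reach constant coverage with purity $1/2$. This holds at every depth and for every choice of split coordinates. For forests trained on $m$ samples, the bound holds with high probability until it reaches $m/\mathrm{poly}(N,\ln m,\ln T)$. Conversely, when purity is required leaf by leaf and exact gains are available, a suitable random choice of coordinates attains this exponent on every such preimage. A forest can thus lower the worst-case exponent from $N$ to $\sqrt N$, and no further.

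## Introduction

A description of the inputs that a network maps to a given output is useful only if it is short. The probabilistic verifier $\varepsilon$-ProVe (Marzari et al. 2024) takes its boxes from one decision tree, which can fragment the answer. Marzari et al. (2025) therefore proposed `RF-ProVe`, which grows $T$ randomized trees with the Gini criterion and keeps the leaves that pass a purity test. They report much shorter answers. On synthetic data with up to 30 inputs, they observe that the numbers of trees and boxes grow roughly logarithmically with the dimension.

Their theory addresses purity and coverage, but does not compare the number of boxes with the optimum. It is natural to hope that, if a few boxes suffice, enough trees will eventually produce them. The filter makes this hard to refute, since it keeps rare lucky leaves and discards the rest. A lower bound must control the best leaves of an arbitrarily large forest.

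We use the fact that a forest is free to choose which coordinate to cut, while the Gini criterion dictates where to cut it. Write
$$\Psi(N,T)=\frac{N}{\ln(2T)}+\sqrt N .$$
Our contributions are the following.

- **A lower bound** (Theorem 3). For each $\eta\in(0,1/2)$ and arbitrarily large $N$, we give a monotone ReLU network for which $O_\eta(1)$ boxes achieve coverage $1-\eta$ without error. Any $T$ trees with Gini-optimal thresholds need $e^{\Omega(\Psi)}$ leaves for coverage $\eta$ and purity $1/2$, measured either per leaf or on the union. Corollary 4 extends this to `RF-ProVe`, up to a cap nearly linear in the training set size.
- **A matching upper bound** (Theorem 7). For every monotone preimage, $T$ suitably chosen trees with Gini-optimal thresholds contain $e^{O(\Psi)}$ individually almost pure leaves that cover, up to a small constant volume, any fixed number of boxes inside the preimage. On our example, the same exponent is attained with zero error (Proposition 8).

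## Preliminaries and Related Work

The input region is $\mathcal X=[0,1]^N$, and null sets are ignored. We set $f(x)=1$ if the network output is at least $1/2$, and $f(x)=0$ otherwise. The preimage $\Gamma=f^{-1}(1)$ is *monotone* if $f$ is nondecreasing in each coordinate. The *purity* of a set $U$ is $\mu(U)=Vol(U\cap\Gamma)/Vol(U)$. We write $\Pr_b$ for the uniform distribution on an axis-aligned box $b$.

**Definition 1 (Preimage Approximation).**

**Input:** $f$, a coverage $c$ and an error $\epsilon$.

**Output:** boxes $b_1,\dots,b_M$ whose union $U$ has $Vol(U\cap\Gamma)\ge c\,Vol(\Gamma)$, and such that either $\mu(b_l)\ge1-\epsilon$ for all $l$ (*leaf purity*) or $\mu(U)\ge1-\epsilon$ (*union purity*).

The problem posed by Marzari et al. (2025) asks for union purity, while their filter tests leaf purity.

A cut $(i,t)$, with $0<t<1$, divides the $i$-th side of $b$ at relative position $t$. It produces a lower child $b^-$ and an upper child $b^+$. Its Gini gain is
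$$G(b,i,t)=t(1-t)\bigl(\mu(b^+)-\mu(b^-)\bigr)^2 .$$
The maximum $G_i(b)=\max_tG(b,i,t)$ exists, because $G$ is continuous in $t$ and tends to zero at both ends. Let $S(b)$ be the set of coordinates in which the side of $b$ is not $[0,1]$.

**Definition 2 (Gini and greedy trees).** A finite tree is a *Gini tree* if each cut $(i,t)$ at a node $b$ has $G(b,i,t)=G_i(b)$. It is *$(\omega,\gamma)$-greedy* if each cut with $Vol(b)\ge\omega$ and $i\notin S(b)$ satisfies
$$\sqrt{G(b,i,t)}\ge\sqrt{G(b,i,1/2)}-\gamma .$$

Neither notion restricts the choice of $i$ or the stopping rule. Gini trees and midpoint bisection trees are both $(0,0)$-greedy.

We use the standard change-of-measure bound
$$Q(E)\ge\tfrac12\ \text{ and }\ \mathrm{KL}(Q\|P)\le k\quad\Longrightarrow\quad P(E)\ge\tfrac14e^{-2k},\tag{1}$$
which follows from $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$.

The closest lower bounds are those of Blanc, Lange, and Tan (2020a, 2020b). They prove quasi-polynomial gaps between a single greedy tree and the optimal tree on monotone Boolean targets. We borrow their idea of distracting a tree with a majority function. We place the distraction on the same coordinates as the target, at a different threshold, so that no choice of coordinates avoids it.

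Tan, Klusowski, and Balasubramanian (2024) prove exponential sample lower bounds for greedy forests on sparse Boolean targets such as XOR. These concern the averaged prediction and do not apply to filtered leaves: for the XOR of two bits, $O(N^2)$ trees with random split coordinates are likely to contain the right leaves. Behr et al. (2022) recover Boolean interactions of fixed order from forest paths, whereas our boxes have $\Theta(N)$ faces. Komusiewicz et al. (2023) separate the sizes of optimal trees and optimal voting ensembles.

The exponent $\sqrt N$ also governs the approximation of majority by DNFs (O'Donnell and Wimmer 2007). Their construction, based on Talagrand (1996), chooses random subsets of coordinates, and it inspired our upper bounds. Using impurity as a potential goes back to Kearns and Mansour (1999). We know of no earlier trade-off between the number of greedy trees and the number of leaves extracted from them.

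## Lower Bound: a Majority That Hides the Boxes

### The Network

Fix $\eta\in(0,1/2)$ and let $A=\sqrt{2\ln(200/\eta)}>3$. By the de Moivre–Laplace local limit theorem, there is $\kappa=\kappa(A)>0$ with the following property for large $N$. A sum of $n\in[N/2,N]$ fair signs takes each value of the right parity and of modulus at most $(A+2)\sqrt N$ with probability at least $2\kappa/\sqrt N$.

Choose an integer $s\ge3$ with $s^{-1/4}\sqrt{\ln(16s)}\le\kappa/10$. Throughout this section, $N=sw$ is sufficiently large in terms of $\eta$. Split the coordinates into blocks $I_1,\dots,I_s$ of size $w$. Define $p$ by $(1-p)^w=1/(16s)$, so that $1/N\le p\le s\ln(16s)/N$.

Let $y_i=1$ if $x_i\ge1/2$ and $y_i=-1$ otherwise, and write $Y_S=\sum_{i\in S}y_i$. Set
$$B_j=\{x: x_i\ge p\ \text{ for all } i\in I_j\},\qquad H=\{Y_{[N]}\ge A\sqrt N\},\qquad \Gamma=H\cup\bigcup_jB_j .$$
This is the preimage for the monotone network
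$$x\mapsto\max\Bigl\{x_{(k)},\ \max_j\min_{i\in I_j}x_i+\tfrac12-p\Bigr\},$$
where $x_{(k)}$ is the $k$-th largest coordinate and $k=\lceil(N+A\sqrt N)/2\rceil$. With a sorting network (Batcher 1968), it uses $O(N\log^2N)$ ReLUs.

We have $Vol(\Gamma)\ge1-e^{-1/16}\ge1/17$, and Hoeffding's inequality gives $Vol(H)\le\eta/200$. Hence $B_1,\dots,B_s$ achieve coverage $1-\eta$ with no error. Moreover, by convexity, every set $S$ of at most $w/4$ coordinates satisfies
$$\sum_j(1-p)^{|I_j\setminus S|}\le\frac{s-1}{16s}+(16s)^{-3/4}\le\frac18 .\tag{2}$$

### Theoretical Guarantees

**Definition 3 (Calm box).** A box $b$ is *calm* if $|S(b)|\le w/8$ and $\Pr_b[\,|Y_{S(b)}|>\sqrt N\,]\le1/8$.

A cut at $p$ would cost almost no volume. In a calm box, however, every new coordinate prefers a cut near the middle.

**Lemma 1 (Central cuts).** *If $b$ is calm, $i\notin S(b)$ and $t\notin[1/4,3/4]$, then*
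$$\sqrt{G(b,i,t)}\le\sqrt{G(b,i,1/2)}-\frac{\kappa}{10\sqrt N}.$$

*Proof.* The mean of $f$ on $b$ given $x_i=u$ is a step function $\phi(u)$, with a jump $\alpha\ge0$ at $p$ and a jump $\beta\ge0$ at $1/2$. For uniform $u$,
$$\sqrt{G(b,i,t)}=\frac{\mathrm{Cov}(\phi(u),\mathbf 1[u\ge t])}{\sqrt{t(1-t)}} .\tag{3}$$
By Cauchy–Schwarz, the first jump contributes between $0$ and $\alpha\sqrt p$ to (3). The second contributes $\frac\beta2\sqrt{\min(t,1-t)/\max(t,1-t)}$. This equals $\beta/2$ at $t=1/2$ and is at most $\beta/(2\sqrt3)$ outside $[1/4,3/4]$. Since $\frac12-\frac1{2\sqrt3}>\frac15$, it suffices to prove
$$\alpha\sqrt p\le\frac{\kappa}{10\sqrt N}\qquad\text{and}\qquad\beta\ge\frac\kappa{\sqrt N}.$$

Let $F=[N]\setminus(S(b)\cup\{i\})$, which omits at most $w/4$ coordinates. Crossing $p$ changes $f$ only if all other coordinates in the block of $i$ are at least $p$. Thus $\alpha\le(16s)^{-3/4}$, and the first bound follows from the choice of $s$.

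Crossing $1/2$ changes $f$ whenever both of the following hold:

(a) $Y_{S(b)}+Y_F\in[A\sqrt N-1,A\sqrt N+1)$;

(b) every block has a coordinate in $F$ whose value is below $p$.

By calmness and the definition of $\kappa$, event (a) has probability at least $\frac78\cdot2\kappa/\sqrt N$. Except with probability $se^{-2w^{1/3}}$, each set $I_j\cap F$ has $d_j\ge|I_j\cap F|/2-w^{2/3}$ negative signs. Given such signs, (b) fails with probability at most
$$\sum_j(1-2p)^{d_j}\le\sum_j(1-p)^{2d_j}\le2\sum_j(1-p)^{|I_j\cap F|}\le\frac14,$$
by (2). Hence $\beta\ge\frac34\bigl(\frac{7\kappa}{4\sqrt N}-se^{-2w^{1/3}}\bigr)\ge\kappa/\sqrt N$. ∎

Next, calm boxes are impure, and even a union of boxes with few restricted coordinates cannot concentrate on the $B_j$.

**Lemma 2.** *(i) A calm box has purity less than $1/2$. (ii) If $U$ is a finite union of boxes with $|S(b)|\le1/(2p)$, then $Vol(U\cap\Gamma)\le Vol(U)/8+\eta/200$.*

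*Proof.* (i) Hoeffding's inequality gives $\Pr_b[H]\le1/8+e^{-(A-1)^2/2}\le1/8+e^{-2}$. By (2), $\sum_j\Pr_b[B_j]\le1/8$.

(ii) Draw $x$ uniformly from $B_j$. Independently for each $i\in I_j$, with probability $p$, replace $x_i$ by a uniform point of $[0,p)$. The resulting point $x'$ is uniform on $\mathcal X$.

If $x$ lies in one of the boxes $b$, then $x'\in b$ with probability at least $1-p|S(b)|\ge1/2$. Therefore $Vol(U)\ge\frac12Vol(U\cap B_j)/Vol(B_j)$, that is, $Vol(U\cap B_j)\le Vol(U)/(8s)$. Sum over $j$ and add $Vol(H)$. ∎

**Theorem 3 (Trees versus boxes).** *For each $\eta\in(0,1/2)$ there is $a>0$ such that the following holds for the network above, for all large multiples $N$ of $s$. Suppose that $M$ nodes, taken from $T$ trees that are $(\omega,a/\sqrt N)$-greedy, achieve coverage $\eta$ with leaf purity or union purity at least $1/2$. Then*
$$\omega M\ge a\qquad\text{or}\qquad\ln(2M)\ge a\,\Psi(N,T).$$
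*For Gini trees, the second alternative always holds.*

*Proof.* Discarding unused trees, we may assume $T\le M$. We take $a<\kappa/10$. Let $L=\lfloor a_0N/\ln(2T)\rfloor$, where $a_0=a_0(\eta)>0$ is so small that, for all $T\geq 1$,
$$L\le\min\{w/8,\,1/(2p)\}\qquad\text{and}\qquad16T(2T)^{-1/(2a_0)}\le\eta/200 .$$
Suppose first that $L\ge1$.

Fix a tree and follow a uniform point $x$ from the root. Stop at the first node $b(x)$ that is not calm, or has $|S(b)|=L$, or has volume below $\omega$, or is a leaf. The stopping nodes partition $\mathcal X$.

Reveal $x_i$ completely when the path first cuts coordinate $i$. Until the next new coordinate is cut, the path depends only on revealed values. Hence $Y_{S(b(x))}(x)$ is a simple random walk stopped after at most $L$ steps. By Azuma's inequality, its modulus exceeds $\sqrt N$ with probability at most $2e^{-N/(2L)}$. This event fills more than $1/8$ of each stopping node that is not calm. Over all trees, such nodes therefore have total volume at most $16Te^{-N/(2L)}\le\eta/200$.

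If a stopping node has $|S(b)|=L$, all its proper ancestors are calm and have volume at least $\omega$. By Lemma 1, the first cut in each of its $L$ coordinates lies in $[1/4,3/4]$. Its volume is thus at most $(3/4)^L$.

Every node of the forest is consequently of one of three kinds:

1. it lies in a fixed set of volume at most $\eta/200$;
2. it has volume at most $\omega'=\max\{\omega,(3/4)^L\}$;
3. it is calm and has $|S(b)|\le L$.

Let $U$ be the union of the $M$ nodes, so that $Vol(U\cap\Gamma)\ge\eta/17$. Assume for contradiction that $M\omega'\le\eta/200$. Then the selected nodes of the first two kinds cover volume at most $\eta/100$.

Under leaf purity, Lemma 2(i) excludes the third kind, a contradiction. Under union purity, Lemma 2(ii) gives
$$Vol(U\cap\Gamma)\le\frac{3\eta}{200}+\frac{Vol(U)}8\le\frac{3\eta}{200}+\frac{Vol(U\cap\Gamma)}4 .$$
So $Vol(U\cap\Gamma)\le\eta/50$, again a contradiction.

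Hence $\omega M>\eta/200$ or $L+1=O_\eta(\ln(2M))$. The latter also holds when $L=0$, and it yields
$$\ln(2M)\,\ln(2T)=\Omega_\eta(N).$$
Since $T\le M$, it also yields $\ln(2M)=\Omega_\eta(\sqrt N)$. ∎

### Training on Samples

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) in the following form. Suppose that a class of sets has at most $\Pi$ traces on any $2m$ points, and let $P_m$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-\delta$, every set $E$ in the class satisfies
$$\bigl|\sqrt{P_m(E)}-\sqrt{P(E)}\bigr|\le2\sqrt{\ln(8\Pi/\delta)/m}.\tag{4}$$

**Corollary 4 (Lower bound for `RF-ProVe`).** *Draw $m$ uniform examples labeled by the network of Theorem 3. Grow each of $T$ trees on this sample or on a bootstrap resample of size $m$. Choose coordinates and depths arbitrarily, and choose each threshold to maximize the empirical Gini gain, either over all positions or over a dyadic grid. With probability at least $1-\delta$, any $M$ nodes achieving coverage $\eta$ with leaf or union purity at least $1/2$ satisfy*
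$$M\ge\min\Bigl\{\tfrac12e^{a\Psi(N,T)},\ \frac{a'm}{N^2\ln(2m)+N\ln(2T/\delta)}\Bigr\},$$
*where $a,a'>0$ depend only on $\eta$.*

*Proof.* The sets $b\cap\Gamma$ and $b\setminus\Gamma$, over all boxes $b$, have $\Pi\le2(2m+1)^{2N}$. Apply (4) to the sample and, conditionally on it, to each resample. With probability at least $1-\delta$, the training measure $\nu$ of every tree satisfies $|\sqrt{\nu(E)}-\sqrt{Vol(E)}|\le\zeta$ on all these sets, where
$$\zeta^2=O\bigl((N\ln(2m)+\ln(2T/\delta))/m\bigr).$$

For a cut of $b$, write the points $\bigl(\sqrt{\nu(b^\pm\cap\Gamma)},\sqrt{\nu(b^\pm\setminus\Gamma)}\bigr)$ in polar coordinates $(r_\pm,\theta_\pm)$. The gain $G_\nu$ computed under $\nu$ is a between-group variance, so
$$\sqrt{\nu(b)G_\nu}=\min_{0\le z\le1}\Bigl(\sum_\pm r_\pm^2(\cos^2\theta_\pm-z)^2\Bigr)^{1/2}.$$
The function $r(\cos^2\theta-z)$ has squared gradient norm $(\cos^2\theta-z)^2+\sin^22\theta\le2$. The right side is therefore $\sqrt2$-Lipschitz in the four square roots, and it differs from $\sqrt{Vol(b)G}$ by at most $3\zeta$.

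The first cut in a coordinate has empirical gain at least that of the midpoint. Each tree is thus $(\omega,6\zeta/\sqrt\omega)$-greedy for every $\omega>0$. Apply Theorem 3 with $\omega=36N\zeta^2/a^2$. ∎

The coverage theorem of Marzari et al. (2025) asks for $m>\xi^{-N}\ge2^N$ samples, where $\xi$ is the grid size. In that regime, Corollary 4 gives $M\ge e^{\Omega(\Psi)}$ whenever $\ln(T/\delta)\le2^{N/2}$.

## Upper Bound: a Forest That Attains the Trade-off

### The Randomized Tree

Now let $f$ be any monotone function, and fix $g\in(0,1)$. A node is *finished* if $\sum_iG_i<g$. A coordinate is *active* at a node if $G_i\ge g/(2N)$. At an unfinished node, the active coordinates have total gain at least $g/2$.

For each node and coordinate, fix an optimal threshold $t_i$. Put $q_i=t_i(1-t_i)$ and $\Delta_i=\mu(b^+)-\mu(b^-)\in[0,1]$, so that $G_i=q_i\Delta_i^2$. Below, "cut $i$" means cut at $t_i$.

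> **Algorithm 1: One randomized Gini tree**
>
> **Input:** $g$, $\tau\in(0,1/2]$, $u_0\in(0,1/12)$, $\Lambda>0$. Set $\rho=1/(4N)$.
>
> Start at the root with clock $u=u_0$. At a node $b$ with clock $u$:
>
> 1. If $b$ is finished, or $u\ge1/12$, or $Vol(b)<e^{-\Lambda}$, make $b$ a leaf.
> 2. *Forced step.* Otherwise, if some active $i$ has $\Delta_i\ge20\tau u$, cut the first such $i$.
> 3. *Random step.* Otherwise, go through the active coordinates in order, tossing for each a fresh coin with heads probability $\rho$. At the first head, if any, stop tossing and cut that coordinate. In either case, add $\rho$ to $u$.
>
> After a step, continue with the current clock in both children, or in $b$ if no cut was made.

The tree is finite, since the clock bounds the number of random steps and each cut multiplies the volume by at most $1-g/(2N)$.

### Theoretical Guarantees

**Lemma 5 (Total gain).** *If $f$ is monotone and a box $B\subseteq\Gamma$ fills at least a fraction $v$ of $b$, then $\sum_iG_i(b)\ge v^3(1-\mu(b))^2$.*

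*Proof.* Rescale $b$ to the unit cube. By monotonicity, we may enlarge $B\cap b$ to a box $\prod_i[p_i,1]$, and then $\sum_ip_i\le\ln(1/v)\le1/v$. Let $Z=\sum_i\mathbf 1[x_i<p_i]$.

Both $1-f$ and $Z-\mathbf 1[Z\ge1]$ are nonincreasing, so their covariance is nonnegative (Harris 1960). As $f=1$ on $\{Z=0\}$,
$$v(1-\mu(b))\le\mathrm{Cov}(1-f,\mathbf 1[Z\ge1])\le\mathrm{Cov}(1-f,Z)\le\sum_i\sqrt{p_iG_i}.$$
Cauchy–Schwarz completes the proof. ∎

Let $P_x$ be the law of the *transcript* of a point $x$ in Algorithm 1, that is, of the coins and sides along its path. Put $z_i(x)=t_i$ if $x$ is above the cut in coordinate $i$, and $z_i(x)=t_i-1$ otherwise. Cutting $i$ changes the purity of the node containing $x$ by $\Delta_iz_i(x)$.

To find the lucky paths, we compare $P_x$ with a *guided* law $Q_x$, in which coin $i$ has heads probability $\rho(1+\tau z_i(x))$. Guidance favors cuts that raise the purity around $x$. It is used only in the analysis.

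**Lemma 6 (Guided paths).** *Let $x$ be uniform, draw its transcript from $Q_x$, and set $K=\sqrt{N/g}$. Given the transcript of any number of steps, $x$ has a product density on the current node, with nonincreasing factors. The final node and clock satisfy*
$$\mathbb E\ln\frac{u}{u_0}\le\frac{640}g,\qquad\mathbb E\ln\frac1{Vol(b)}\le\frac{12K}{\tau u_0},$$
*and $\mathbb E_x\,\mathrm{KL}(Q_x\|P_x)\le48\tau K$.*

*Proof.* A tail of coin $i$ multiplies the likelihood of $x$ by $1-\rho(1+\tau z_i(x))$. This is a nonincreasing function of $x_i$ alone, and its two values have ratio at most $e^{2\rho\tau}$. A head contributes a factor that is constant on the child entered. Observing a side only restricts the support. The conditional density is thus a product of nonincreasing factors, each with a maximum-to-minimum ratio of at most $e^{2\tau u}$.

Consider a state at which a step is taken, so that $u<1/12$. Expectations below are conditional on the transcript so far. Each marginal density is within a factor 2 of uniform. The probability of lying below the cut in coordinate $i$ exceeds $t_i$ by at most $(e^{2\tau u}-1)q_i$. Hence
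$$\mathbb Ez_i\ge-3\tau uq_i,\qquad q_i/2\le\mathbb Ez_i^2\le2q_i.\tag{5}$$

Let $h$ be the binary entropy in nats. The inequality $\ln(1/t)\le(1-t)/\sqrt t$ gives $h(t_i)\le2\sqrt{q_i}$. For active $i$ we have $q_i\Delta_i^2\ge1/(2K^2)$ and $q_i\le1/4$, so
$$\Delta_i\ge1/K,\qquad h(t_i)\le3Kq_i\Delta_i.\tag{6}$$

We charge all three quantities in the lemma to the potential $\Phi=\mu+\mu^2\in[0,2]$, where $\mu$ is the purity of the current node. Cutting $i$ changes $\Phi$ by $(1+2\mu)\Delta_iz_i+\Delta_i^2z_i^2$. Let $d$ be the conditional expected change of $\Phi$ in the step.

*Forced step.* By (5) and $\Delta_i\ge20\tau u$,
$$d\ge-9\tau uq_i\Delta_i+\tfrac12q_i\Delta_i^2\ge\tau u_0\,q_i\Delta_i .$$
By (6), the expected loss of log-volume is at most $2h(t_i)\le6Kd/(\tau u_0)$. The clock does not move and no coin is tossed.

*Random step.* Let $W=\sum q_i\Delta_i$, where sums run over active coordinates. Coin $i$ is tossed with probability at least $1-\frac32\rho N\ge\frac12$. By the product form, this event is independent of $x_i$. By (5), $\mathbb E[(1+\tau z_i)z_i]\ge\tau q_i/4$. Dropping the nonnegative quadratic term gives
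$$d\ge\rho\tau W/8 .$$
This pays for each of the three costs.

- **Clock.** All active $\Delta_i$ are below $20\tau u$, so $W\ge\sum G_i/(20\tau u)\ge g/(40\tau u)$. The increase of $\ln u$ is at most $\rho/u\le320d/g$.
- **Volume.** The expected loss of log-volume is at most $\sum\frac32\rho\cdot2h(t_i)\le9\rho KW\le72Kd/\tau\le6Kd/(\tau u_0)$.
- **Divergence.** Bounding KL by $\chi^2$, a toss of coin $i$ contributes at most $\rho\tau^2z_i^2/(1-\rho)$. By (5) and (6), the expected total is at most $3\rho\tau^2\sum q_i\le3\rho\tau^2KW\le24\tau Kd$.

The number of steps is bounded, so the expected sum of $d$ over all steps is the expected total change of $\Phi$, which is at most 2. The three bounds follow, the last by the chain rule for divergence. ∎

**Theorem 7 (Matching forest).** *For each integer $s\ge1$ and $\eta,\epsilon\in(0,1/2)$, there is $C$ such that the following holds for all $N,T\ge1$. Let $\Gamma\subseteq[0,1]^N$ be monotone, and let $B_1,\dots,B_s\subseteq\Gamma$ be boxes. Then some forest of at most $T$ Gini trees has a set of at most $e^{C\Psi(N,T)}$ leaves, each of purity at least $1-\epsilon$, that covers $\bigcup_jB_j$ except for volume $\eta$.*

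*Proof.* Replace each $B_j$ by its upward closure, which is again a box in $\Gamma$. Set $\lambda=\eta/8$, $v=\lambda/s$ and $g=v^3\epsilon^2$. By Lemma 5, each $B_j$ fills less than a fraction $v$ of any finished node of purity below $1-\epsilon$.

Call a leaf *good* if it has purity at least $1-\epsilon$ and volume at least $e^{-\Lambda}$. We return the good leaves, of which each tree has at most $e^\Lambda$. Using fewer trees if necessary, assume $T\le e^{\sqrt N}$.

*Case $T<(4\ln(1/\lambda))^2$.* Use one tree that cuts an active coordinate until the node is finished or has volume below $e^{-\Lambda}$. Along the path of a uniform point, each cut raises $\mu^2$ by at least $g/(2N)$ in expectation and loses at most 1 in expected log-volume. With $\Lambda=2N/(\lambda g)$, Markov's inequality shows that the small leaves have total volume at most $\lambda$. Impure finished leaves contain volume at most $sv=\lambda$ of $\bigcup_jB_j$. Since $T$ is bounded, $\Lambda=O(\Psi)$.

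*Case $T\ge(4\ln(1/\lambda))^2$.* Run Algorithm 1 independently $T$ times with
$$u_0=\tfrac1{12}e^{-640/(\lambda g)},\qquad\tau=\frac{\lambda\ln T}{192K}\le\frac12,\qquad\Lambda=\frac{12K}{\lambda\tau u_0}=O\Bigl(\frac N{\ln T}\Bigr).$$

By Lemma 6 and Markov's inequality, the guided path of a uniform point exhausts the clock with probability at most $\lambda$. It reaches volume below $e^{-\Lambda}$ with probability at most $\lambda$. If it ends in an impure finished node, the conditional probability of $x\in\bigcup_jB_j$ is at most $sv=\lambda$. Indeed, a product density with nonincreasing factors gives an upward closed box at most its uniform probability.

Thus, with probability at least $1-3\lambda$, either $x\notin\bigcup_jB_j$ or the guided path ends in a good leaf. By Markov's inequality again, all $x\in\bigcup_jB_j$ outside a set of volume $7\lambda$ satisfy
$$Q_x(\text{good leaf})\ge\tfrac12,\qquad\mathrm{KL}(Q_x\|P_x)\le48\tau K/\lambda=\tfrac14\ln T .$$

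For such $x$, (1) gives $P_x(\text{good leaf})\ge1/(4\sqrt T)$. All $T$ trees miss $x$ with probability at most $e^{-\sqrt T/4}\le\lambda$. The expected uncovered volume is at most $8\lambda=\eta$, so some forest achieves this. It has at most $Te^\Lambda=e^{O(\Psi)}$ good leaves. ∎

Theorem 7 does not control the purity of the union. On our example, the same exponent can be reached with no error at all.

**Proposition 8.** *For the network of Theorem 3 and every $T$, some forest of at most $T$ Gini trees has $e^{O_\eta(\Psi(N,T))}$ leaves that lie inside $\Gamma$ and achieve coverage $1-2\eta$.*

*Proof.* In any node, the numerator of (3) is linear in $t$ between jumps, and the denominator is concave. The ratio is therefore quasi-convex between jumps. So, as long as a side contains $p$ or $1/2$ in its interior, one of these is an optimal threshold. A Gini tree can thus resolve the grid $\{0,p,1/2,1\}$ on any set $S$ of coordinates, producing $3^{|S|}$ cells. Taking $S=[N]$ settles bounded $T$. We may now assume that $T$ exceeds a large constant and that $T\le e^{\sqrt N}$.

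Choose $C\ge1000s^2$ with $e^{-C^2/2}\le\eta/(100s)$, and let $\theta=288C^2/\ln T\le1/(64s)$. Assign $\lfloor T/s\rfloor$ trees to each block $j$. Each of them draws $S\subseteq J=[N]\setminus I_j$ by including coordinates independently with probability $\theta$. If $|S|\le8\theta N$, which implies $|S|\le w/8$, it resolves the grid on $S$. In each cell $b_0$ with $Y_S\le-C\sqrt N$, it then cuts the coordinates of $I_j$ in turn, continuing in the upper child.

We claim that all these last cuts are at $p$. By induction, the current node contains $b_0\cap B_j$, so it fills at least a fraction $1/(16s)$ of $b_0$. By (2) and Hoeffding's inequality, the jump at $p$ satisfies
$$\alpha\ge\Pr\nolimits_{b_0}\Bigl[B_j\setminus\Bigl(H\cup\bigcup_{l\ne j}B_l\Bigr)\Bigr]\ge\frac7{128s}-e^{-C^2/2}\ge\frac1{32s}.$$
By unimodality, a sum of fair signs equals a given $k>0$ with probability at most $1/k$. Hence the jump at $1/2$ satisfies $\beta\le16s/(C\sqrt N)$. Expression (3) is at least $\alpha\sqrt{p/2}$ at $t=p$ and equals $\beta/2+\alpha p$ at $t=1/2$. The first value is larger for large $N$, which proves the claim. We keep the resulting leaves $b_0\cap B_j\subseteq\Gamma$. There are at most $T3^{8\theta N}=e^{O(\Psi)}$ of them.

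Outside a set of volume $\eta/(100s)$, a point $x\in B_j$ has $Y_J\le C\sqrt N$. For such $x$, change the inclusion probabilities to $\theta(1-\tau y_i)$, where $\tau=3C\sqrt N/(\theta|J|)\le1/2$. Now $Y_S$ has mean at most $-2C\sqrt N$ and variance at most $N$, and $\mathbb E|S|\le2\theta N$. By the inequalities of Chebyshev and Markov, the tree covers $x$ with probability at least $1/2$.

The divergence of this change is at most $2N\theta\tau^2\le\frac14\ln T$. By (1), an unmodified tree covers $x$ with probability at least $1/(4\sqrt T)$. Since $T$ is large, all trees of block $j$ miss $x$ with probability at most $\eta/(100s)$. Summing over $j$, some forest covers $\bigcup_jB_j$ except for volume $\eta/50\le\eta\,Vol(\Gamma)$. ∎

## Discussion

Consider monotone preimages of constant volume that a fixed, sufficiently large number of boxes nearly fill. Under leaf purity, the best forest of $T$ Gini trees needs $\exp(\Theta(N/\ln(2T)+\sqrt N))$ boxes in the worst case. This confirms the premise of `RF-ProVe` that more trees give shorter answers, and it shows where the benefit ends. Polynomially many trees leave $\exp(\Omega(N/\ln N))$ boxes, and no number of trees goes below $\exp(\Omega(\sqrt N))$. The lower bound also covers internal nodes and any selection among them, so neither pruning nor a better filter avoids it.

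The results are asymptotic and their constants are large, so they do not conflict with the experiments of Marzari et al. (2025). Three questions remain open. Corollary 4 gives nothing for training sets smaller than about $N^2\ln N$. Algorithm 1 uses exact gains and its own rule for choosing coordinates, and we do not know whether the feature subsampling of Breiman (2001) attains the same bound. Finally, under union purity the trade-off is tight on our example, but other monotone preimages might require more boxes.
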